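# The Utility Gain of Subsampling in Time Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregate time-series of length $T$ can be published with differential privacy by keeping each time step with probability $p$ and adding Gaussian noise to those kept. This lowers the required noise variance by a factor of about $p$. It also discards data, whereas a curator who keeps every time step can remove noise afterwards. We determine how much accuracy subsampling can gain at equal privacy when both releases are post-processed optimally.

For every prior on the signal, the ordinary Gaussian mechanism with its variance divided by $\lambda>1$ has at most $\lambda/(\lambda-1)$ times the squared error of subsampling, and this constant is sharp. Hence subsampling improves the root mean squared error on a convex class of signals by at most a factor of 2. In every other $\ell_q$ norm the gain is unbounded, and we find its exact order over symmetric convex classes. It is $\log T/\log\log T$ for mean absolute error, $(\log T)^{1/q}$ for $1<q<2$, $\sqrt{\log T}$ for $2<q<\infty$, and $\log\log T$ for maximum error.

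## 1 Introduction

Consider a highway sensor that counts cars every five minutes. Its readings are valuable to planners, but a commuter appears in many of them, so hiding that commuter takes a great deal of noise. Koga, Meehan and Chaudhuri (2022) proposed a remedy. If the curator keeps a random fraction $p$ of the time steps, then only about a fraction $p$ of anyone's appearances survive, and the noise variance can shrink in proportion. The missing values are then interpolated. On traffic and check-in data, this roughly halved the mean absolute error (MAE) of the Gaussian mechanism.

There is another way to exploit a slowly changing signal. The curator can publish every time step with the larger noise, and the analyst can average $1/p$ consecutive values. The variance again shrinks by a factor of $p$. This raises the question we study: *can subsampling in time achieve any accuracy that the Gaussian mechanism cannot reach by post-processing?*

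Averaging does not settle the question. A signal may have jumps, bursts, or dependencies between distant times, and the best reconstruction may be nonlinear. A few precise readings can also reveal things that many imprecise ones cannot, such as the presence of small fluctuations with random signs.

We show that the answer depends on how error is measured. For squared error, the Gaussian mechanism matches subsampling up to constants, whatever the structure of the signal. For MAE and every other $\ell_q$ error, subsampling can win by an unbounded factor, even on a symmetric convex class of signals. We prove matching upper and lower bounds on this factor for every $q\in[1,\infty]$ and for the worst norm.

### 1.1 Related Work

The mechanism we study is due to Koga et al. (2022). They prove its privacy, compare it experimentally with an unsmoothed Gaussian release and with the Fourier method of Rastogi and Nath (2010), and leave utility guarantees to future work.

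The closest utility comparison is in federated mean estimation. Chen et al. (2023, 2024) sample coordinates secretly for each client. They show that an unbiased linear estimate can match the error of the Gaussian mechanism while saving communication. We ask whether subsampling can do better than that mechanism, allowing structured signals and arbitrary estimators. Räisä et al. (2024) and Dong and Özgür (2026) examine the benefits of sampling individuals in private optimization, which is a different operation.

In statistics, Neykov (2022) characterizes the Gaussian minimax squared error on a convex set by local entropy. Together with Fano's inequality, this yields our Corollary 1 with an unspecified constant in place of 2. It does not give a comparison for each prior, and our results show that the constant-factor conclusion fails for every $q\ne2$. To our knowledge, Theorems 1 and 2 below are new.

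Our proofs use several established ideas. These include the "more capable" ordering of channels (Körner and Marton, 1977), the information bound on conditional means of subgaussian variables (Russo and Zou, 2016), truncated-moment estimates for independent sums (Klass, 1980), and the second-moment method for testing (Ingster and Suslina, 2003). The decoder in our lower bound is in the spirit of list recovery (Guruswami and Indyk, 2001).

## 2 Preliminaries and Problem Setting

A signal is a vector $x\in\mathbb R^T$. Each individual participates in at most $I$ time steps, so two signals are neighboring if they differ by $\pm d$, where $d\in\{0,1\}^T$ has at most $I$ ones. We write $|x|$ for the Euclidean norm and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive constants.

**Definition 1** (Dwork et al., 2006). A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr\{M(x)\in S\}\le e^\epsilon\Pr\{M(x')\in S\}+\delta$ for all neighboring $x,x'$ and all measurable $S$.

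**Definition 2.** The mechanism $M_{p,\sigma}$ puts each $t\in[T]$ into a set $J$ independently with probability $p$. It releases $J$ and
$$(x_t+\sqrt p\,\sigma G_t)_{t\in J}.$$

Thus $M_{1,\sigma}$ is the Gaussian mechanism. The algorithm of Koga et al. interpolates $M_{p,\sigma}(Ax)$, where the filter $A$ has operator norm at most 1. As in their analysis, we treat $J$ as public. For every $p$,
$$\mathrm{KL}\big(M_{p,\sigma}(x)\,\|\,M_{p,\sigma}(x')\big)=\frac{|x-x'|^2}{2\sigma^2}.\tag{1}$$

We require privacy for all signals, and accuracy only on a class $K$ of plausible ones.

**Definition 3.** For a compact set $K$ with more than one point and a norm $\|\cdot\|$, let
$$R_p(K,\sigma)=\inf_{\hat x}\sup_{x\in K}\big(\mathbb E\|\hat x(M_{p,\sigma}(x))-x\|^\kappa\big)^{1/\kappa}.$$
We take $\kappa=q$ for the $\ell_q$ norm with $q<\infty$, and $\kappa=1$ for $\ell_\infty$ and for general norms. The **gain** of subsampling is $R_1(K,\sigma)/R_p(K,\sigma)$.

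Normalizing the error by the length of the signal does not change the gain, so $q=1$ corresponds to MAE.

For a bounded random signal $X$, let $\mathrm{mmse}(X\mid Z)=\mathbb E|X-\mathbb E[X\mid Z]|^2$, and let $\mathsf I$ denote mutual information. We use two standard results.

- **I-MMSE identity** (Guo et al., 2005). If $Y_s=\sqrt sX+G$, then $\mathsf I(X;Y_s)=\frac12\int_0^s\mathrm{mmse}(X\mid Y_u)\,du$. The integrand is nonincreasing.
- **Minimax theorem** (Wald, 1950). For compact $K$, the Gaussian minimax risk $R_1(K,\sigma)^\kappa$ is the supremum of the Bayes risks over priors on $K$. The same holds when $Ax+\sigma G$ is observed.

## 3 Utility Gain by Subsampling

### 3.1 Comparison at Equal Privacy

Definition 3 uses the same $\sigma$ for both mechanisms. This is the right comparison even under exact privacy accounting.

**Proposition 1.** *Let $0<\epsilon\le1$ and $0<\theta<1$.*

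1. *For any matrix $A$, if $M_{p,\sigma}(A\,\cdot)$ is $(\epsilon,\delta)$-DP and $\delta\le\theta p\epsilon/100$, then $M_{1,\sigma/\sqrt{1-\theta}}(A\,\cdot)$ is $(\epsilon,\delta)$-DP.*
2. *If $M_{1,\sigma}$ is $(\epsilon,\delta)$-DP, then $M_{p,\sigma\sqrt{1+\theta}}$ is $(\epsilon,\delta+e^{-\theta^2pI/3})$-DP.*

All proofs are in the Appendix. In the usual regime, where $\delta\ll p\epsilon$ and $pI\gg\log(1/\delta)$, equal privacy therefore means essentially equal $\sigma$. For convex $K$, rescaling shows that multiplying $\sigma$ by $a\ge1$ multiplies the risk by at most $a$. Small differences in calibration thus have a small effect on the gain.

### 3.2 Gain in Squared Error

We begin with a result that assumes no structure on the signal.

**Theorem 1.** *For every bounded random signal $X$, every filter $A$ of operator norm at most 1, and every $\lambda>1$,*
$$\mathrm{mmse}\big(X\mid M_{1,\sigma/\sqrt\lambda}(X)\big)\le\frac{\lambda}{\lambda-1}\,\mathrm{mmse}\big(X\mid M_{p,\sigma}(AX)\big).$$
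*No smaller constant is valid for all $T,p,X$, even when $A$ is the identity. For $\lambda=1$, no finite constant is valid.*

The subsampled release never carries more information about $X$ than the Gaussian release does. The I-MMSE identity turns this into a comparison of errors, at the price of slightly less noise.

The theorem applies directly to the algorithm of Koga et al., whose noise variance is $\alpha^2$ times that of their Gaussian baseline for some $\alpha^2>p$. Taking $\lambda=\alpha^2/p$, the baseline followed by the posterior mean has at most $\alpha^2/(\alpha^2-p)$ times the squared error of their algorithm.

On a convex class, the change in noise can be removed.

**Corollary 1.** *On every compact convex class, the gain in the $\ell_2$ norm is at most 2.*

### 3.3 Gain in Other Errors

For the remaining norms we make the following assumption.

**Assumption 1.** *The class $K$ is compact, convex, and symmetric about some baseline signal.*

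In the traffic example, $K$ might consist of the signals whose deviation from a typical week is bounded and band-limited. Bounds on the deviation's slope, total variation or Sobolev norm also qualify.

**Theorem 2.** *Let $\Gamma(T)$ be the supremum of the gain over all $p$, $\sigma$ and $K\subset\mathbb R^T$ satisfying Assumption 1. As $T\to\infty$, it has the following order, with constants depending only on $q$.*

| Error | $\Gamma(T)$ |
|---|---|
| $\ell_1$ (MAE) | $\Theta(\log T/\log\log T)$ |
| $\ell_q$, $1<q<2$ | $\Theta((\log T)^{1/q})$ |
| $\ell_2$ | between 1 and 2 |
| $\ell_q$, $2<q<\infty$ | $\Theta(\sqrt{\log T})$ |
| $\ell_\infty$ | $\Theta(\log\log T)$ |
| supremum over all norms | $\Theta(\log T)$ |

*For the five unbounded rows, the upper bounds remain valid if both mechanisms are applied to $Ax$, for any $T\times T$ matrix $A$. Their lower bounds hold without a filter at $p=T^{-\beta}$, for any fixed $\beta\in(0,1)$, with constants also depending on $\beta$.*

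#### 3.3.1 Why the Gain Is Limited

The error of the Gaussian mechanism is controlled by a subgaussian random signal $W\in K$. We subsample $W/2$, replace $W$ by its posterior mean, and repeat. Each round divides the expected Euclidean energy by at least four. If subsampling is accurate, each round also moves the signal very little in the norm of interest. After $O(\log T)$ rounds almost no energy remains, so $W$ was small in that norm from the start.

For MAE, we average $m$ independent signals, one from each round, into a single input. This bounds the combined cost of $m$ rounds, each of which divides the energy by about $m$. It saves the factor $\log\log T$.

#### 3.3.2 Why the Gain Is Real

Our extremal signals carry a sequence of messages of geometrically increasing length. Each message is written in fluctuations whose *locations* encode earlier messages and whose *signs* appear random. The Gaussian release cannot reliably distinguish the whole signal from zero. The subsampled release sees a few values precisely enough to locate the fluctuations, and so recovers all but the last message.

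The main difficulty is that the decoder must work on the entire convex hull of these signals. We show that the messages it misses have geometrically decreasing weights along every sequence.

### 3.4 When Assumption 1 Fails

Without convexity, the gain in MAE can be much larger.

**Proposition 2.** *For all large $T$, there is a finite class $K\subset\mathbb R^T$ whose gain in MAE, at a rate $p=\Theta(1/\log T)$, is at least $c\sqrt T/(\log T)^{3/2}$.*

### 3.5 Discussion

Subsampling reduces the standard deviation of the noise by a factor of $1/\sqrt p$, which can be polynomial in $T$. Under Assumption 1, at most a logarithmic factor survives a comparison with the denoised Gaussian mechanism. That mechanism is therefore the appropriate baseline for experiments. Our comparison is statistical: the optimal estimators need not be efficient, and the extremal classes are designed examples.

Theorem 2 also has a consequence outside privacy. By (1), the two mechanisms have identical pairwise KL divergences. Any minimax lower bound that uses only these divergences, such as the local-packing form of Fano's method, applies to both. It must therefore underestimate the Gaussian minimax risk by the factors in the table on some symmetric convex sets.

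## 4 Conclusion and Future Work

We have determined how much subsampling in time can improve on the Gaussian mechanism at equal privacy. Over symmetric convex classes, $\ell_2$ is the only $\ell_q$ norm with bounded gain, and the gain in MAE has order $\log T/\log\log T$. We do not know whether symmetry can be dropped from Theorem 2 when $q\ne2$. It would also be useful to find the gain for each fixed $p$, and for computationally efficient estimators.

## References

Balle, B. and Wang, Y.-X. (2018). Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*.

Chen, W.-N., Song, D., Özgür, A., and Kairouz, P. (2023). Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. *NeurIPS*.

Chen, W.-N., Isik, B., Kairouz, P., No, A., Oh, S., and Xu, Z. (2024). Improved communication-privacy trade-offs in $L_2$ mean estimation under streaming differential privacy. *ICML*.

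Dong, A. and Özgür, A. (2026). Less random, more private: What is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. (2006). Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51(4).

Guruswami, V. and Indyk, P. (2001). Expander-based constructions of efficiently decodable codes. *FOCS*.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Klass, M. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.*, 8(2).

Koga, T., Meehan, C., and Chaudhuri, K. (2022). Privacy amplification by subsampling in time domain. arXiv:2201.04762.

Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland.

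Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

Räisä, O., Jälkö, J., and Honkela, A. (2024). Subsampling is not magic: Why large batch sizes work for differentially private stochastic optimisation. *ICML*.

Rastogi, V. and Nath, S. (2010). Differentially private aggregation of distributed time-series with transformation and encryption. *SIGMOD*.

Ricard, É. and Xu, Q. (2016). A noncommutative martingale convexity inequality. *Ann. Probab.*, 44(2).

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

## Appendix: Proof of Results

Outside A.1, we rescale so that $\sigma=1$ and write $R_p=R_p(K,1)$.

### A.1 Proof of Proposition 1

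Let $g(v)$ be the least $\delta$ for which $\mathcal N(0,1)$ and $\mathcal N(\sqrt v,1)$ are $(\epsilon,\delta)$-indistinguishable. By Balle and Wang (2018),
$$g(s^2)=\Phi(s/2-\epsilon/s)-e^\epsilon\Phi(-s/2-\epsilon/s)=\int_0^s\varphi(\epsilon/u-u/2)\,du,$$
where $\Phi$ and $\varphi$ are the standard normal distribution function and density. Thus $g'(v)$ is proportional to $v^{-1/2}e^{-v/8-\epsilon^2/(2v)}$, and
$$(\ln g')'(v)=\frac{4\epsilon^2-4v-v^2}{8v^2}.$$
So $g$ is increasing, and it is convex on $[0,v_0]$ for $v_0=\epsilon^2/2$. Restricting the integral to $[\epsilon/2,\epsilon/\sqrt2]$ gives $g(v_0)\ge(2^{-1/2}-2^{-1})\varphi(2)\epsilon\ge\epsilon/100$.

For part 1, fix a contribution $d$ and put
$$V=\frac1{p\sigma^2}\sum_{t\in J}(Ad)_t^2,\qquad \bar v=\mathbb EV=\frac{|Ad|^2}{\sigma^2}.$$
Because $J$ is released, privacy implies $\mathbb Eg(V)\le\delta$. Hence $\Pr\{V>v_0\}\le\theta p$. Since $V\le\bar v/p$, we get $\mathbb E\min(V,v_0)\ge(1-\theta)\bar v$. Jensen's inequality gives
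$$g((1-\theta)\bar v)\le\mathbb Eg(\min(V,v_0))\le\delta,$$
as required.

For part 2, the Chernoff bound shows that $J$ contains at most $(1+\theta)pI$ of an individual's time steps, except with probability $e^{-\theta^2pI/3}$. For such $J$, the squared shift divided by the noise variance is at most $I/\sigma^2$, and $g(I/\sigma^2)\le\delta$. ∎

### A.2 Proof of Theorem 1

**The inequality.** Let $Z=M_{p,1}(AX)$ and $Y_s=\sqrt sX+G$. For $s\in[0,\infty)^T$, let $F(s)$ be the mutual information between $X$ and $(\sqrt{s_t}(AX)_t+G_t)_t$. Conditioning on the other observations and applying the I-MMSE identity shows that $F$ is concave in each coordinate.

The variables $s_t=\mathbf 1\{t\in J\}/p$ are independent with mean 1. Applying Jensen's inequality one coordinate at a time,
$$\mathsf I(X;Z)=\mathbb EF(s)\le\mathsf I(X;AX+G)\le\mathsf I(X;Y_1).$$
The last step holds because $AX+G$ can be generated from $AY_1$ by adding independent Gaussian noise. Next,
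$$\mathsf I(X;Y_\lambda)\le\mathsf I(X;Z)+\mathsf I(X;Y_\lambda\mid Z)\le\mathsf I(X;Y_1)+\frac\lambda2\,\mathrm{mmse}(X\mid Z),$$
where we applied the I-MMSE identity conditionally on $Z$. The same identity gives
$$\mathsf I(X;Y_\lambda)-\mathsf I(X;Y_1)\ge\frac{\lambda-1}2\,\mathrm{mmse}(X\mid Y_\lambda).$$
Combining the last two displays proves the inequality.

**Sharpness.** Fix $\lambda\ge1$ and $\eta\in(0,1)$, and let $Q\to\infty$. Put
$$L=\ln Q,\quad n=\lceil L^3\rceil,\quad p=\frac{\sqrt L}n,\quad a=\frac{2(1-\eta)L}\lambda,\quad b=2(1+\eta)L-a.$$
Divide time into $Q$ blocks of length $2n$ and choose a block $\Theta$ uniformly. Let $X=U+W$, where $U$ equals $\sqrt{a/n}$ on the first half of block $\Theta$, and $W$ has independent uniform entries $\pm\sqrt{b/n}$ on its second half. Both vanish elsewhere.

For the subsampled release, let $S_j$ be the sum of $Z_t^2/p$ over the sampled steps of block $j$. For $j\ne\Theta$ and $0<u<1/2$,
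$$\mathbb Ee^{uS_j}\le\exp\big(2\sqrt L\,(1-2u)^{-1/2}\big).$$
Choose $u$ with $u(2+\eta)>1$. A union bound gives $\max_{j\ne\Theta}S_j\le(2+\eta)L$ with probability $1-o(1)$.

Each half of block $\Theta$ has $(1+o_P(1))\sqrt L$ sampled steps. The normalized signal there has energy $(1+o_P(1))(a+b)$, and the noise has energy $O_P(\sqrt L)$. So $S_\Theta=(2+2\eta+o_P(1))L$. We can therefore recover $U$ with probability $1-o(1)$, which gives
$$\mathrm{mmse}(X\mid Z)\le b+o(L).$$

Now consider $Y=Y_\lambda$. Given $\Theta$, its $\chi^2$-divergence from $\sqrt\lambda U+G$ is $\cosh(\lambda b/n)^n-1=o(1)$. In the latter model, the best guess of $\Theta$ is the largest of $Q$ independent unit-variance Gaussians, one with mean $\sqrt{2(1-\eta)\ln Q}$ and the rest centered. This guess is correct with probability $o(1)$. Hence
$$\mathbb E|\mathbb E[U\mid Y]|^2\le a\,\mathbb E\max_j\Pr\{\Theta=j\mid Y\}=o(L).$$
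Even given $\Theta$, each sign of $W$ is observed at signal-to-noise ratio $\lambda b/n=o(1)$. So $\mathbb E|\mathbb E[W\mid Y]|^2=o(L)$ as well, and $\mathrm{mmse}(X\mid Y)=a+b-o(L)$.

The ratio of the two errors is thus at least $(a+b)/b-o(1)$. As $\eta\to0$, this tends to $\lambda/(\lambda-1)$, or to infinity if $\lambda=1$. ∎

### A.3 Proof of Corollary 1

Translate so that $0\in K$, and let $X$ be any random signal in $K$. Then $X/\sqrt2\in K$. Theorem 1 with $\lambda=2$, applied to $X/\sqrt2$, gives $\frac12\mathrm{mmse}(X\mid X+G)\le2R_p^2$. By the minimax theorem, $R_1^2\le4R_p^2$. ∎

This also proves the $\ell_2$ row of Theorem 2, since $p=1$ has gain 1.

### A.4 Proof of Theorem 2: Upper Bounds

Translate so that $K=-K$, and let both mechanisms act on $Ax$. Fix $r>R_p$ and an estimator with risk at most $r$. Write $\|U\|_{\rm av}=(\mathbb E\|U\|^\kappa)^{1/\kappa}$. For any function $\hat U$ of an observation $Z$, Jensen's and the triangle inequality give
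$$\|U-\mathbb E[U\mid Z]\|_{\rm av}\le2\|U-\hat U\|_{\rm av}.\tag{2}$$

Call a random vector $W$ *admissible* if $W\in K$ and $\mathbb Ee^{\langle u,AW\rangle}\le e^{|u|^2/2}$ for all $u$. Then $\mathbb E|AW|^2\le T$, and $\mathbb E|AW|^s\le C_sT^{s/2}$ for every $s>0$.

**Lemma 1.**

1. *$R_1\le2\sup\{\|W\|_{\rm av}:W\text{ admissible}\}$.*
2. *If $W$ is admissible, then so is $W'=\mathbb E[W\mid Z]$ for any $Z$, and $\mathbb E|AW'|^2\le2\,\mathsf I(W;Z)$.*
3. *Every $w\in K$ satisfies $\|w\|\le4r\max(1,|Aw|)$.*

*Proof.* For part 1, take a prior $X\in K$, let $Y=AX+G$, and draw $X'$ independently from the posterior. Then $G'=Y-AX'$ is standard Gaussian. The vector $W=(X-X')/2$ lies in $K$, and $AW=(G'-G)/2$. By Cauchy–Schwarz, $W$ is admissible. The estimator $X'$ has error $2\|W\|_{\rm av}$, so the minimax theorem gives the claim.

For part 2, admissibility follows from convexity. The variational formula for KL divergence gives
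$$\langle u,AW'\rangle\le\mathrm{KL}(P_{W\mid Z}\|P_W)+|u|^2/2.$$
Take $u=AW'$ for each value of $Z$, and average.

For part 3, let $w'=w/\max(1,|Aw|)\in K$. By (1) and Pinsker's inequality, the releases on $w'$ and $0$ are within total variation distance $1/2$. The two expected errors therefore sum to at least $\|w'\|/2$, and they sum to at most $2r$. ∎

We will also use the bound $\mathsf I(W;M_{p,\sigma}(AW))\le\mathbb E|AW|^2/(2\sigma^2)$, which follows from (1) with $x'=0$.

**General norms.** Given an admissible $W_0$, define
$$W_{j+1}=\mathbb E[W_j\mid M_{p,1}(AW_j/2)].$$
Since $W_j/2\in K$, inequality (2) and Lemma 1 give
$$\|W_j-W_{j+1}\|_{\rm av}\le4r,\qquad\mathbb E|AW_{j+1}|^2\le\tfrac14\mathbb E|AW_j|^2.\tag{3}$$
After $m=O(\log T)$ steps, $\mathbb E|AW_m|^2\le1$, and so $\mathbb E\|W_m\|\le8r$. Hence $\mathbb E\|W_0\|\le(4m+8)r$.

**The case $q=\infty$.** Given an admissible $W$, let $Z$ record the position and sign of its largest entry in absolute value. Start the iteration from $W_0=\mathbb E[W\mid Z]$. Then $\mathbb E\|W_0\|_\infty\ge\mathbb E\|W\|_\infty$, while $\mathbb E|AW_0|^2\le2\ln(2T)$. Now $m=O(\log\log T)$ steps suffice.

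**The case $1<q<\infty$.** Put $\tau=\min(q,2)$. If $\mathbb E[D\mid V]=0$, then
$$\|V+D\|_{\rm av}^\tau\le\|V\|_{\rm av}^\tau+C_q\|D\|_{\rm av}^\tau.$$
For $q\le2$, this follows by integrating $|v+d|^q\le|v|^q+q|v|^{q-1}\mathrm{sgn}(v)d+2|d|^q$. For $q\ge2$, it is the martingale smoothness inequality in $L_q$, with $C_q=q-1$ (see Ricard and Xu, 2016).

By Cauchy–Schwarz and (3),
$$\mathbb E|AW_m|^q\le(\mathbb E|AW_m|^2)^{1/2}(\mathbb E|AW_m|^{2q-2})^{1/2}\le C_q2^{-m}T^{q/2}.$$
This is at most 1 for some $m=O_q(\log T)$, and then $\|W_m\|_{\rm av}\le8r$. Summing over the steps gives $\|W_0\|_{\rm av}\le C_qm^{1/\tau}r$.

**The case $q=1$.** For $a>0$, let $\psi_a(d)=\min(d^2/a,|d|)$. We include a proof of the following classical type of estimate (cf. Klass, 1980).

**Lemma 2.** *If $D_j$ are independent centered real variables and $\rho=\mathbb E|\sum_jD_j|$, then $\sum_j\mathbb E\psi_a(D_j)\le C(\rho+\rho^2/a)$.*

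*Proof.* Let $S=(\sum_jD_j^2)^{1/2}$ and $b=\mathbb ES$. We may assume $b>0$. Symmetrization and Khintchine's inequality give $b\le C\rho$. Since $\Pr\{S\le2b\}\ge1/2$,
$$\frac{e^{-4}}2\le\mathbb Ee^{-S^2/b^2}\le\exp\Big(-\frac12\sum_j\mathbb E\min(D_j^2/b^2,1)\Big).$$
Therefore $\sum_j\mathbb E[D_j^2;|D_j|\le2b]\le40b^2$.

The events $\{|D_j|>2b\ge\max_{i\ne j}|D_i|\}$ are disjoint. By independence, $b\ge\frac12\sum_j\mathbb E[|D_j|;|D_j|>2b]$. Together these give $\sum_j\mathbb E\psi_a(D_j)\le40b^2/a+2b$. ∎

Let $m\ge3$ be the least integer with $(m/2)^m\ge T$, so that $m=O(\log T/\log\log T)$. Given an admissible $W_0$, define the law of $W_{j+1}$ to be that of the posterior mean of $W_j$ given **two** independent runs of $M_{p,\sqrt m}(AW_j)$. Lemma 1 gives $\mathbb E|AW_{j+1}|^2\le(2/m)\mathbb E|AW_j|^2$. Thus $\mathbb E\|W_m\|_1\le8r$.

*Step 1: one input for all rounds.* Take $W_0,\dots,W_{m-1}$ independent, with these laws. Let $Z_j$ be one run of $M_{p,\sqrt m}(AW_j)$, using a common set $J$ and independent noise. Put $D_j=W_j-\mathbb E[W_j\mid Z_j]$.

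The average of the $Z_j$ is a run of $M_{p,1}(A\bar W)$, where $\bar W=\frac1m\sum_jW_j\in K$. Given $J$, the pairs $(W_j,Z_j)$ are independent. Hence $\frac1m\sum_jD_j$ is the error of the posterior mean of $\bar W$ given all the $Z_j$. By (2),
$$\sum_t\mathbb E\rho_t(J)\le2mr,\qquad\text{where }\rho_t(J)=\mathbb E\Big[\Big|\sum_jD_{j,t}\Big|\;\Big|\;J\Big].\tag{4}$$

*Step 2: the better of two runs.* Fix $t$ and $a>\mathbb E\rho_t(J)$. Given two independent runs on $W_j$ with sets $J,J'$, let $\hat W_{j,t}$ be the posterior mean of $W_{j,t}$ from the run whose set has the smaller value of $\rho_t$. This smaller value $\rho_*$ satisfies
$$\mathbb E\rho_*\le a,\qquad\mathbb E\rho_*^2\le\mathbb E[\rho_t(J)\rho_t(J')]\le a^2.$$
The choice depends only on $J$ and $J'$, and the rule is the same for every $j$. Lemma 2, applied conditionally on the chosen set, gives
$$\sum_{j<m}\mathbb E\psi_a(W_{j,t}-\hat W_{j,t})\le Ca.\tag{5}$$

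*Step 3: telescoping.* The convex function $h(u)=\sqrt{a^2+u^2}$ has $|h'|\le1$ and $h''\le1/a$. Therefore
$$h(u)-h(v)-h'(v)(u-v)\le2\psi_a(u-v).$$
Apply this with $u=W_{j,t}$ and $v=\hat W_{j,t}$, and condition on both runs. The tangent at $v$, evaluated at the posterior mean of $u$, lies below $h$. Hence
$$\mathbb Eh(W_{j,t})-\mathbb Eh(W_{j+1,t})\le2\,\mathbb E\psi_a(W_{j,t}-\hat W_{j,t}).$$
Sum over $j$ and use (5) and $|u|\le h(u)\le|u|+a$. This gives $\mathbb E|W_{0,t}|\le\mathbb E|W_{m,t}|+Ca$.

Finally, let $a\downarrow\mathbb E\rho_t(J)$ and sum over $t$. By (4), $\mathbb E\|W_0\|_1\le8r+Cmr$.

In every case, part 1 of Lemma 1 completes the proof on letting $r\downarrow R_p$. ∎

### A.5 Proof of Theorem 2: Lower Bounds

We first record the standard testing bound.

**Lemma 3.** *Suppose $0\in K$. Let $X,X'\in K$ be independent and identically distributed, with $\|X\|\ge\Delta$ always and $\mathbb Ee^{\langle X,X'\rangle}\le D$. Then $R_1\ge\Delta/(4D)$.*

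*Proof.* Let $P_1,P_0$ be the laws of $X+G$ and $G$. Then $1+\chi^2(P_1\|P_0)=\mathbb Ee^{\langle X,X'\rangle}$. By Lemma 2.6 of Tsybakov (2009),
$$\int\min(dP_0,dP_1)\ge\tfrac12e^{-\mathrm{KL}(P_1\|P_0)}\ge\frac1{2D}.$$
Since $\|\hat x\|+\|\hat x-X\|\ge\Delta$, the two expected errors sum to at least $\Delta/(2D)$. ∎

#### The tree

Let $B$ be a large absolute integer and let $m$ be large. Put
$$L_j=B^{m+j}\quad(0\le j\le m),\qquad\gamma=\frac1{2L_m}.$$
Take a tree of depth $m$ in which each node at depth $j-1$ has $\lceil e^{2L_j}\rceil$ children. Let $V_j$ be the set of nodes at depth $j$, and let $V=V_1\cup\dots\cup V_m$. Then
$$e^{2(L_1+\dots+L_j)}\le|V_j|\le e^{3L_j},\qquad|V|\le e^{4L_m}.$$

Identify a root-to-leaf path $\pi$ with its $m$ nodes in $V$. For weights with $\sum_\pi|\omega_\pi|\le1$, define vectors in $\mathbb R^V$ by
$$f=\sum_\pi\omega_\pi\mathbf 1_\pi,\qquad\mu=\sum_\pi|\omega_\pi|\mathbf 1_\pi.$$
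Call a node $v$ *hidden* if $|f(w)|<2^{-i}$ for every $i\ge1$ and every descendant $w$ at distance $i$ from $v$.

**Lemma 4.** *If $p\le B^{-8m}$, there are vectors $y^\pi\in\mathbb R^{T_0}$, with $T_0\le B^{3m}/p$, that have the following properties.*

1. *$|y^\pi|^2\le2B^{2m}$ and $\|y^\pi\|_\infty\le2^{m+3}\sqrt p$.*
2. *For independent uniform paths, $\mathbb Ee^{\langle y^\pi,y^{\pi'}\rangle}\le2e$.*
3. *There is an estimator $\hat f$, based on $M_{p,1}(\sum_\pi\omega_\pi y^\pi)$, such that $\|f-\hat f\|_1\le2m+1$ always. For every $\omega$, with probability at least $1-2^{-m}$, we have $f-\hat f=f\mathbf 1_H+u$, where $H$ is a set of hidden nodes and $\|u\|_1\le1$.*

*Proof. Construction.* Use one block of time steps for each pair $(j,i)$ with $j\ge1$, $i\ge0$ and $j+i\le m$. Arrange it as an array with $S=2^{i+4}$ columns and $n$ rows, where
$$n=\lceil L_0/p\rceil\ \text{ if }i=0,\qquad n=\lceil C_0S^2L_j/p\rceil\ \text{ if }i\ge1.$$
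The absolute constant $C_0\ge1$ is fixed below, before $B$ is chosen. The total length is at most $B^{3m}/p$.

In block $(j,i)$, give each $v\in V_j$ a map $h_v:[n]\to[S]$. Give each $w\in V_{j+i}$ an array $b_w$ with one entry $\pm1$ in each row and zeros elsewhere. Its nonzero entry in row $z$ is in column $h_v(z)$, where $v$ is the ancestor of $w$ at depth $j$ (so $v=w$ if $i=0$). We can arrange that
$$\#\{z:h_v(z)=h_{v'}(z)\}\le2n/S\quad(v\ne v'),\qquad|\langle b_w,b_{w'}\rangle|\le\gamma n\quad(w\ne w').\tag{6}$$
Indeed, choose the maps and signs uniformly and independently. Since $n\ge1/p\ge L_m^4$, Hoeffding's inequality bounds the failure probability of each condition by $2e^{-L_m^2/8}$. There are at most $2e^{6L_m}$ conditions.

On this block, let $y^\pi=S\sqrt p\,b_w$, where $w$ is the node of $\pi$ at depth $j+i$.

*Parts 1 and 2.* The energy of $y^\pi$ on the block is $S^2pn$. This is at most $512L_0$ if $i=0$, and at most $2^{17}C_0(16/B)^iL_{j+i}$ otherwise. For large $B$, the blocks with $j+i=l$ therefore have total energy at most $L_l$. Part 1 follows.

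If two paths agree exactly to depth $l$, then (6) gives $\langle y^\pi,y^{\pi'}\rangle\le L_1+\dots+L_l+1$. This event has probability at most $1/|V_l|$. Hence
$$\mathbb Ee^{\langle y^\pi,y^{\pi'}\rangle}\le e\sum_{l=0}^me^{-(L_1+\dots+L_l)}\le2e.$$

*Part 3: finding nodes.* In block $(j,i)$, divide the released values by $S\sqrt p$ and set the unsampled entries to zero. Call the result $\tilde Z$. On $J$ it equals $\bar y+G/S$, where $\bar y=\sum_{w\in V_{j+i}}f(w)b_w$. We have $\|\bar y\|_\infty\le1$, and (6) gives
$$|\langle\bar y,b_w\rangle/n-f(w)|\le\gamma.\tag{7}$$

For $i\ge1$ and $v\in V_j$, define
$$\Lambda(v)=\frac1n\sum_z|\bar y(z,h_v(z))|,\qquad\hat\Lambda(v)=\frac1{pn}\sum_z|\tilde Z(z,h_v(z))|.$$
For every descendant $w\in V_{j+i}$ of $v$, (6) and (7) imply
$$|f(w)|-\gamma\le\Lambda(v)\le\mu(v)+2/S.\tag{8}$$

The mean of $\hat\Lambda(v)$ is within $1/S$ of $\Lambda(v)$. Its summands are independent, and their $k$-th moments are at most $p\,\mathbb E(1+|G_1|)^k\le p\,k!\,C^k$. By Bernstein's inequality,
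$$\Pr\{|\hat\Lambda(v)-\Lambda(v)|>2/S\}\le2e^{-cpn/S^2}\le2e^{-4L_j},$$
where the last step fixes $C_0$. Except with probability $2m^2e^{-L_1}$, all these estimates are accurate to $2/S$.

Put $v\in V_j$ on a list if $\hat\Lambda(v)\ge8/S$ in some block $(j,i)$ with $i\ge1$. When the estimates are accurate, (8) has two consequences.

- Every node that is not hidden is listed, because $2^{-i}=16/S$.
- Every listed node has $\mu(v)\ge4/S\ge2^{-m-1}$. The list thus has at most $m2^{m+1}$ nodes.

*Part 3: estimating weights.* Set $\hat f(v)=0$ for unlisted nodes. For a listed $v\in V_j$, use block $(j,0)$ and set $\hat f(v)=\langle\tilde Z,b_v\rangle/(pn)$. This block is independent of the list. The estimate has bias at most $\gamma$ by (7), and variance at most $2/L_0$.

Conditionally on a list of the size above, the expected total error on listed nodes is at most
$$m2^{m+1}\big(\gamma+\sqrt{2/L_0}\big)\le4^{-m}.$$
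By Markov's inequality, that error exceeds 1 with probability at most $4^{-m}$. Taking $H$ to be the unlisted nodes gives the stated decomposition with probability at least $1-2^{-m}$.

Finally, reset $\hat f$ to zero if $\|\hat f\|_1>m+1$. This never happens on the successful event, and it ensures $\|f-\hat f\|_1\le2m+1$. ∎

#### Size of the decoding error

Along any path, the successive hidden nodes have $|f|$ at most $1,\frac12,\frac14,\dots$, because each later one is a descendant of the first. Since $|f|\le\mu$, every nondecreasing $\phi\ge0$ satisfies
$$\sum_{v\in H}|f(v)|\,\phi(|f(v)|)\le\sum_\pi|\omega_\pi|\sum_{v\in H\cap\pi}\phi(|f(v)|)\le\sum_{i\ge0}\phi(2^{-i}).$$

Write $\xi=f-\hat f$, and let $\xi_j$ be its restriction to $V_j$. On the successful event,
$$\max_\pi\sum_{v\in\pi}|\xi(v)|\le3,\qquad\|\xi\|_q\le C_q\ \ (1<q<\infty),\qquad\sum_j|\xi_j|\le3+2\log_2m.\tag{9}$$
The first bound is a geometric sum. For the second, take $\phi(t)=t^{q-1}$. For the third, take $\phi(t)=\mathbf 1\{t>m^{-2}\}$, which bounds the contribution of hidden nodes with $|f|>m^{-2}$ by $1+2\log_2m$. The remaining hidden nodes have Euclidean norm at most $1/m$ at each depth, and $u$ contributes at most 1.

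#### The signal classes

Let $p=T^{-\beta}$. For each norm we choose $m$, an integer $N$, and a linear map $\Psi$ on $\mathbb R^V$ with $|\Psi\mathbf 1_\pi|\le m\sqrt N$. Set
$$a=\frac1{m\sqrt N},\qquad x^\pi=(y^\pi,\ a\Psi\mathbf 1_\pi),\qquad K=\mathrm{conv}\{\pm x^\pi\},$$
padding with zeros to length $T$. The second part of $x^\pi$ has Euclidean norm at most 1. Lemmas 3 and 4 therefore give
$$R_1\ge\frac1{8e^2}\min_\pi\|x^\pi\|.\tag{10}$$

From the subsampled release we output $(0,a\Psi\hat f)$. Its error is $(\sum_\pi\omega_\pi y^\pi,\ a\Psi\xi)$. In each case below we specify a unit $\eta$ such that
$$\|(y^\pi,0)\|\le\eta,\qquad\|(0,a\Psi\xi)\|\le C\eta\|\xi\|_1.$$
The first part of the error then contributes at most $\eta$ to the risk. The failure event in Lemma 4 contributes $O(m2^{-m/\kappa})\eta=O(\eta)$. It remains to bound $\|(0,a\Psi\xi)\|$ under (9).

We need nearly independent sign vectors. Fix an even integer $k$ and let $N\ge B^{8m}$. By Hoeffding's inequality and a union bound, for large $m$ there are $s_v\in\{\pm1\}^N$, $v\in V$, such that the entrywise product over any nonempty set of at most $k$ nodes has average in $[-\gamma,\gamma]$. Expanding the $k$-th power and applying Khintchine's inequality gives, for $1\le q\le k$,
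$$N^{-1/q}\Big\|\sum_v\xi(v)s_v\Big\|_q\le\sqrt k\,|\xi|+\gamma^{1/k}\|\xi\|_1.\tag{11}$$

In the first three cases, take $m=\lfloor c\ln T\rfloor$, with $c$ sufficiently small in terms of $q$ and $\beta$. Then $p\le B^{-8m}$ and $T_0\le T/2$.

**The case $1\le q<2$.** Take $k=2$ and $N=\lfloor T/(2m)\rfloor$. Let $\Psi\xi$ consist of the $m$ separate blocks $\sum_{v\in V_j}\xi(v)s_v$. Put $\eta=aN^{1/q}=N^{1/q-1/2}/m$. Since $\beta<1$,
$$\|y^\pi\|_q\le T_0^{1/q-1/2}|y^\pi|\le B^{3m}T^{\beta(1/q-1/2)}\le\eta.$$
We have $\|x^\pi\|_q\ge m^{1/q}\eta$. By (11),
$$\|a\Psi\xi\|_q\le\eta\Big(\sqrt2\,\big(\textstyle\sum_j|\xi_j|^q\big)^{1/q}+o(1)\Big).$$
By (9) and $|\xi_j|\le\|\xi_j\|_q$, this is $O(\eta\log m)$ for $q=1$ and $O(\eta)$ for $1<q<2$. By (10), the gains are $\Omega(m/\log m)$ and $\Omega(m^{1/q})$, respectively.

**The case $2<q<\infty$.** Take an even $k\ge q$ and $N=B^{8m}$, and use the single block $\Psi\xi=\sum_{v\in V}\xi(v)s_v$. Put $\eta=aN^{1/q}\ge B^{-5m}$. Then
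$$\|y^\pi\|_q\le\|y^\pi\|_\infty^{1-2/q}|y^\pi|^{2/q}\le B^{2m}T^{-\beta(1/2-1/q)}\le\eta.$$
Comparing the $q$-th and second moments of the entries gives $\|x^\pi\|_q\ge\eta\sqrt{m-\gamma m^2}$. By (9) and (11), $\|a\Psi\xi\|_q=O(\eta)$. The gain is $\Omega(\sqrt m)$.

**General norms.** Keep this $N$ and $\Psi$, with $k=2$, and put $\eta=a$. If $z$ is the second part of $x$, define
$$\|x\|=\frac1N\max_\pi|\langle z,\Psi\mathbf 1_\pi\rangle|+\zeta|x|,\qquad\zeta=aB^{-2m}.$$
The last term is at most $\eta$ on all signals and errors that occur. We have $\|x^\pi\|\ge\eta(m-\gamma m^2)$. Also,
$$\frac1N|\langle\Psi\xi,\Psi\mathbf 1_\pi\rangle|\le\sum_{v\in\pi}|\xi(v)|+m\gamma\|\xi\|_1=O(1)$$
by (9). The gain is $\Omega(m)$.

**The case $q=\infty$.** Take $m=\lfloor c\ln\ln T\rfloor$ with $B^{2m}\le\sqrt{\ln T}$. The number of paths is then $N=T^{o(1)}$. Use one time step per path, with $(\Psi\xi)_\pi=\sum_{v\in\pi}\xi(v)$, and put $\eta=a=T^{-o(1)}$. Then
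$$\|y^\pi\|_\infty\le2^{m+3}T^{-\beta/2}\le\eta,\qquad\|x^\pi\|_\infty\ge m\eta.$$
By (9), $\|a\Psi\xi\|_\infty\le3\eta$. The gain is $\Omega(m)=\Omega(\log\log T)$. ∎

### A.6 Proof of Proposition 2

Let $w=\lceil C\ln T\rceil$ and $p=1/w$. Let $K$ consist of $0$ and all signals equal to $\pm w^{-1/2}$ on each of the first $w^2$ steps and to $T^{-1/2}$ on the rest.

Every nonzero signal in $K$ has $\ell_1$ norm at least $\sqrt T$. For independent uniform signs,
$$\mathbb Ee^{\langle X,X'\rangle}\le e\cosh(1/w)^{w^2}\le e^{3/2}.$$
Lemma 3 gives $R_1\ge c\sqrt T$.

Except with probability $e^{-w/8}$, subsampling keeps at least $w/2$ of the first $w^2$ steps. After division by $\sqrt p$, their absolute values are independent copies of $|G_1|$ if the signal is zero, and of $|1+G_1|$ otherwise. Counting how many exceed 1 distinguishes the two cases with error probability $e^{-cw}\le1/T$, for $C$ large.

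Output zero on the first $w^2$ steps, and output $0$ or $T^{-1/2}$ on the rest according to this test. The expected $\ell_1$ error is at most $w^{3/2}+1$, which proves the claim. ∎
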